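# Fundamental Limits of Coded Distributed Computing over Two-Way Packet Erasure Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—In distributed matrix-vector multiplication, the input reaches the workers over links as unreliable as those that return the results. In this paper, we model both directions of every link as packet erasure channels. We optimize over all protocols, including nonlinear and interactive ones, that process real-valued packets by continuously differentiable operations and sign tests. We first show that the deliveries at each worker form a Young diagram, and that a rank attached to these diagrams decides, up to a lower-order term, whether the product can be computed. For instantaneous computation, this criterion is an instance of Horn's eigenvalue problem. We then obtain the minimum latency, with its exact leading constant, for any fixed number $n$ of straggling workers and a growing matrix. As $n$ grows in turn, this latency is approached by a polynomial code that does not know which workers straggle. For fixed rates, it is $\Theta(\sqrt n)$ times smaller than the time needed just to send the whole input to a worker. Finally, for a limited number of transmissions and a growing matrix, we find the erasure probability at which the best probability of success drops from one to zero. For $n\ge4$, the optimal trade-off between the two bandwidths contains infinitely many steps.**

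***Index Terms*—Distributed computing, packet erasure channels, Horn's problem**

## I. Introduction

The time needed to evaluate a large linear map on a cluster is often set by its slowest machines. The authors of [2] showed that this delay can be reduced by encoding the rows of the matrix with a maximum distance separable (MDS) code. The rateless codes of [3] also use the partial work of slow machines. Other codes let a worker operate on a shortened input: Short-Dot codes [4] use a subset of its entries, while MatDot, PolyDot and entangled polynomial codes [5], [6] use a coded fragment.

Communication has also been included in the analysis. In [7], upload, computation and download are treated as successive phases in a wireless network. Linear schemes in which a server accesses a limited number of inputs and serves a limited number of users are studied in [8], [9].

Packet erasures were studied by Han, Sohn and Moon [1], with a later treatment in [10]. In [1], every inner product is retransmitted until the master receives it. The expected run-time of an $(n,k)$ MDS code is bounded, and achievable curves of latency, bandwidth and success probability are computed as functions of the erasure probability.

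### A. Motivation

The results of [1] describe one family of codes, so they do not tell us what the best possible performance is. They also assume that the input is delivered for free. For an $m\times d$ matrix, however, an MDS-coded worker receives $d$ numbers and returns only $m/k$. With many workers, the uncounted direction is the bottleneck.

Once that direction is counted, the design space is much larger. The master can send different coded inputs to different workers. A worker can reply while it is still receiving, and the master can forward one worker's reply to another. The value of a reply then depends on how the losses in the two directions were interleaved. We ask for the minimum latency and bandwidth over all of these possibilities.

### B. Contribution

Our converses hold for all protocols built from continuously differentiable operations and sign tests on real numbers. Our codes are linear. As in [1], computation at the master is not charged.

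1. For every finite pattern of deliveries and computation steps, we define a rank $\rho$. The product can be computed if $\rho=md$. It cannot be computed if $\rho<md-2N$, where $N$ is the number of returned packets (Theorem 1). For instantaneous computation, $\rho$ is given by a Hermitian eigenvalue problem (Theorem 2).
2. For every fixed $n$ and a growing matrix, the minimum latency is asymptotically the root of one explicit equation (Theorem 3). The code that attains it is matched to the workers' speeds.
3. We construct a code that does not depend on the speeds, and whose loss vanishes when $n$ is also large (Theorem 4).
4. For a limited number of transmissions, every fixed $n\geq 2$ and a growing matrix, we find the sharp threshold on the erasure probability (Theorem 5).

We build on several earlier ideas. Communication of order $1/\sqrt n$ is familiar from block partitioning [11]; our concern is the exact limit over all protocols. Lower bounds by differentiation go back to Abelson [12], and parameter counting for preprocessed algorithms is classical [13]. Algebraic geometry is applied to linear transforms in networks in [14]. The connection between generic flags, quivers and Horn's problem is known [15]–[17], and we derive Theorem 2 from a theorem of Schofield [18]. Our polynomial code combines the coefficient alignment of [5], [6], a Cauchy-type encoding as in [19], and evaluation on the fibers of a polynomial as in [20]. We also use results on joint mixability [21] and on sums of projections [22]. The recursion in Section V appears, for a different computation problem, in recent work of Sun [23].

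### C. Organization and Notations

Section II defines the model. Section III treats a given erasure pattern, Section IV analyzes latency, and Section V limits the number of transmissions. Section VI concludes.

We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. A *Young diagram* is a finite set $E$ of pairs of positive integers such that $(j,l)\in E$ implies $(j',l')\in E$ for all $j'\le j$ and $l'\le l$. Here $j$ indexes rows and $l$ indexes columns. The symbol $\succeq$ denotes the positive semidefinite order, and $P_U$ is the orthogonal projection onto $U$.

## II. Problem Statement

A master holds $\mathbf x\in\mathbb R^d$ and wants $\mathbf A\mathbf x$, where $\mathbf A\in\mathbb R^{m\times d}$. The master does not know $\mathbf A$. The $n$ workers may preprocess $\mathbf A$ without any limit on storage.

Each worker has its own downlink from the master and its own uplink to the master, and all links can operate simultaneously. A packet carries one real number. A transmission takes an exponential time, with rate $\mu_0$ on a downlink and $\mu_2$ on an uplink, and is erased with probability $\epsilon<1$. All these variables are independent. By [1, Lemma 1], the time to deliver a packet with retransmissions is exponential, with rate

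$$a=(1-\epsilon)\mu_0\quad\text{or}\quad b=(1-\epsilon)\mu_2 .$$

We therefore represent each link by a Poisson process of *epochs*, of rate $a$ or $b$. One packet can be delivered at each epoch.

Worker $i$ performs a computation *step* at each time $1/c_i,2/c_i,\dots$, where

$$c_i=\mu_1d/Z_i$$

and the $Z_i$ are independent exponential variables of mean one, independent of the links. Thus $m/k$ inner products of length $d$ take an exponential time with rate $k\mu_1/m$, as in [1].

A *protocol* is a finite program with the following operations.

- A worker starts with finitely many precomputed functions of $\mathbf A$ and keeps every number that it receives.
- In a step, it computes and keeps a real-valued function of $\mathbf A$ and of two numbers that it holds. An example is $y\leftarrow y+M(\mathbf A)z$.
- At an uplink epoch, it may deliver one number that it holds.
- At a downlink epoch, the master may deliver a function of $\mathbf x$ and of the packets it has received from all workers. Its output is a function of the same kind.

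All functions are $C^1$ on open domains, and the program may branch on the signs of such functions. Some regularity is necessary, since otherwise one real number could carry the digits of a whole vector.

A protocol *succeeds* if it outputs $\mathbf A\mathbf x$ on some nonempty open set of pairs $(\mathbf A,\mathbf x)$. Let $T^*$ be the earliest time at which some protocol succeeds, where the protocol may be chosen with knowledge of all epochs and speeds. These conventions strengthen the converses. The codes of Sections IV and V work for all $(\mathbf A,\mathbf x)$ and need no advance knowledge of the epochs.

Unless stated otherwise, limits are taken as $m,d\to\infty$, with $d/m$, $n$, $\epsilon$ and the rates $\mu_0,\mu_1,\mu_2$ fixed.

## III. Analysis for a Given Erasure Pattern

### A. Rank Criterion

A *pattern* is a finite collection of epochs and steps at distinct times. Let $N$ be its number of uplink epochs.

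We call $(i,j,l)$ a *cell* if the $l$-th downlink epoch of worker $i$ precedes its $j$-th **last** uplink epoch. The open time interval between the two epochs is the *window* of the cell. The pairs $(j,l)$ belonging to worker $i$ form a Young diagram $\Lambda_i$.

For a set $E$ of triples $(i,j,l)$, define

$$\operatorname{rk}(E)=\max_{\mathbf u_{ij}\in\mathbb R^m,\ \mathbf v_{il}\in\mathbb R^d}\ \dim\operatorname{span}\{\mathbf u_{ij}\mathbf v_{il}^{\mathsf T}:(i,j,l)\in E\}.$$

Generic vectors attain this maximum, and its value is the same over $\mathbb C$. It is unchanged by *transposition*, which exchanges $j$ with $l$ and $m$ with $d$.

A set of cells is *schedulable* if its cells can be assigned to distinct steps, each cell to a step of its own worker inside its window. Let $\rho$ be the largest rank of a schedulable set.

**Theorem 1.** For every pattern, the following hold.

1. If $\rho=md$, a linear protocol computes $\mathbf A\mathbf x$ for all $(\mathbf A,\mathbf x)$.
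2. If any protocol succeeds, then $\rho\ge md-2N$.

*Proof:* For the first part, use a schedulable set $E$ of rank $md$ to write

$$\mathbf A=\sum_{(i,j,l)\in E}M_{ijl}\,\mathbf u_{ij}\mathbf v_{il}^{\mathsf T},\tag{1}$$

with coefficients linear in $\mathbf A$. The $l$-th packet sent to worker $i$ is $\mathbf v_{il}^{\mathsf T}\mathbf x$. At the step assigned to $(i,j,l)$, the worker adds $M_{ijl}\mathbf v_{il}^{\mathsf T}\mathbf x$ to a sum $y_{ij}$. It delivers $y_{ij}$ at its $j$-th last uplink epoch, and the master outputs $\sum_{i,j}y_{ij}\mathbf u_{ij}$. For the second part, see Appendix A. ∎

*Remark 1:* Some additive term is needed in the second part. For $m=1$ and $d=2$, the master can send $x_2/x_1$, receive $A_{11}+A_{12}x_2/x_1$, and multiply by $x_1$. This succeeds with $\rho=1$.

For generic vectors, $\mathbf u_{i1},\dots,\mathbf u_{im}$ and $\mathbf v_{i1},\dots,\mathbf v_{id}$ are bases. Hence the matrices of all cells in $\Lambda_i$ are spanned by those in $\bar\Lambda_i=\Lambda_i\cap([m]\times[d])$. By Theorem 1, success by time $t$ therefore requires the *area bound*

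$$\sum_{i=1}^n\min\{|\bar\Lambda_i|,\ c_it\}\ \ge\ md-2N.\tag{2}$$

### B. Eigenvalue Criterion

We say that computation is *instantaneous* if a reply may be any $C^1$ function of $\mathbf A$ and of the packets the worker has received. In this case every set of cells counts as schedulable, and Theorem 1 holds with $\rho=\operatorname{rk}(\Lambda)$, where $\Lambda$ is the set of all cells.

**Theorem 2.** Let $\Lambda_1,\dots,\Lambda_n$ be Young diagrams, and let $\lambda^i_1\ge\dots\ge\lambda^i_m\geq 0$ be the row lengths of $\bar\Lambda_i$. Then

$$\operatorname{rk}(\Lambda)=\max_{H_1,\dots,H_n}\ \sum_{s=1}^m\min\{d,\ \operatorname{eig}_s(H_1+\dots+H_n)\},\tag{3}$$

where $H_i$ ranges over the $m\times m$ Hermitian matrices with eigenvalues $\lambda^i_1,\dots,\lambda^i_m$.

*Proof:* See Appendix B. ∎

**Corollary 1.**

1. Replacing each cell by a block with $L_1$ rows and $L_2$ columns, and $(m,d)$ by $(L_1m,L_2d)$, multiplies $\operatorname{rk}(\Lambda)$ by $L_1L_2$.
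2. Suppose that computation is instantaneous, each packet of the pattern carries $L>2N$ numbers, and the matrix has size $Lm\times Ld$. Then a successful protocol exists if and only if some $H_i$ as in Theorem 2 satisfy

$$H_1+\dots+H_n\succeq dI.\tag{4}$$

*Proof:* Multiplying $d$ and all row lengths by $L_2$ multiplies (3) by $L_2$. The factor $L_1$ follows by transposition. Condition (4) is equivalent to $\operatorname{rk}(\Lambda)=md$, in which case the enlarged pattern has full rank. Otherwise the enlarged pattern has rank at most $L^2md-L^2<L^2md-2LN$. Theorem 1 applies in both cases. ∎

*Remark 2:* Area alone does not decide a general pattern. For $m=d=4$, two $3\times3$ diagrams have total area $18>16$. Yet (4) fails on a null vector of $H_1$.

## IV. Latency Analysis

### A. Exact Minimum Run-Time

Define

$$V(t)=\operatorname{area}\Big\{(u,v)\in[0,m]\times[0,d]:\ \frac ub+\frac va\le t\Big\},\qquad W(t)=\sum_{i=1}^n\min\{V(t),c_it\},$$

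and let

$$T^\circ=\min\{t:W(t)=md\}.\tag{5}$$

When $at\le d$ and $bt\le m$, we have $V(t)=abt^2/2$. For given $Z_1,\dots,Z_n$, the ratio $T^\circ/m$ does not depend on $m$.

**Theorem 3.** Fix $n$ and let $m,d\to\infty$ with $d/m$ fixed. For every value of $(Z_1,\dots,Z_n)$, we have $T^*/T^\circ\to1$ in probability. Moreover,

$$\mathbb E[T^*]=(1+o(1))\,\mathbb E[T^\circ].$$

For every $\eta>0$, a linear protocol with plain retransmission finishes by time $(1+\eta)T^\circ$ with probability tending to one. Its code depends on the speeds but not on the epochs.

The proof uses two lemmas. The first shows that a worker can overlap reception, computation and transmission with negligible loss. The second shows that the obstruction of Remark 2 does not arise for the shapes produced by retransmission.

**Lemma 1.** Fix $Z_i$ and $\eta>0$, and let $t=O(m)$. Let $E$ be a Young diagram with $|E|\le c_it$ and with $j/b+l/a\le t$ for all $(j,l)\in E$. Suppose that, for each row $j$, worker $i$ must return a given linear combination of the downlink packets $l$ with $(j,l)\in E$. Without advance knowledge of the epochs, it can deliver all of them by time $t+\eta m$ with probability tending to one.

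**Lemma 2.** Let $t_i\in[0,d/a+m/b]$ satisfy $\sum_iV(t_i)=md$, with each $t_i/m$ fixed, and let $0<\eta<1$. For large $m$, there are Young diagrams $E_1,\dots,E_n$ of joint rank $md$ such that

$$|E_i|\le V(t_i)+2\eta md,\qquad \frac jb+\frac la\le t_i+O(\eta m)\quad\text{for all }(j,l)\in E_i.$$

*Proof of Lemmas 1 and 2:* See Appendix C. ∎

*Proof of Theorem 3:* Fix the $Z_i$, and first let $t=(1-\eta)T^\circ$. Then $md-W(t)$ is a fixed positive multiple of $m^2$. We apply the uniform law of large numbers for Poisson processes. With probability tending to one, $N=O(m)$ and every cell satisfies $j/b+l/a\le t+o(m)$. Thus $|\bar\Lambda_i|\le V(t)+o(m^2)$, and (2) shows that no protocol succeeds by time $t$.

For achievability, let $t_i\le T^\circ$ be the least solution of $V(t_i)=\min\{V(T^\circ),c_iT^\circ\}$. Take the diagrams of Lemma 2 and the corresponding code (1). Since $c_i=\Theta(m)$, every $E_i$ satisfies the hypotheses of Lemma 1 with $t=T^\circ+C\eta m$, where $C$ is independent of $m$ and $\eta$. The master therefore finishes by time $T^\circ+O(\eta m)$ with probability tending to one, and $\eta$ is arbitrary.

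Finally, worker 1 alone can receive $d$ packets, perform $md$ steps and return $m$ packets. The time this takes, divided by $m$, has a bounded second moment. Hence $T^*/m$ is uniformly integrable, and the expectations converge. ∎

*Remark 3:* As $\mu_0\to\infty$, which corresponds to the free downlink of [1], formula (5) tends to $m/\sum_i\min\{b,\mu_1/Z_i\}$. This is the ideal load-balancing time.

### B. A Code for Unknown Stragglers

We now remove the dependence of the code on the speeds. We need one encoding of $\mathbf x$ for which every prefix of the downlink supports an MDS-like code.

**Proposition 1.** There is a linear encoding of $\mathbf x$ into $d$ packets per worker with the following property. Let $k,R\ge1$ and $l\in[d]$ be integers, and let $\mathbf B$ have $d$ columns and at most

$$R\left(\left\lfloor\frac{k+1}{\lceil d/l\rceil}\right\rfloor-1\right)\tag{6}$$

rows. Then each worker has $R$ linear combinations of its first $l$ packets, with coefficients linear in $\mathbf B$, such that any $kR$ of the $nR$ combinations determine $\mathbf B\mathbf x$. The decoder is linear and does not depend on $\mathbf B$.

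*Proof:* See Appendix D. ∎

**Theorem 4.** Let $t>0$ satisfy $at\le d$ and $bt\le m$, with $t/m$ fixed. There is a linear code, independent of the speeds, in which each worker stores at most $V(t)$ numbers and uses only its own speed. Whenever the speeds satisfy

$$W(t)>(m+3bt)(d+at),\tag{7}$$

the master obtains $\mathbf A\mathbf x$ by time $(1+\eta)t$ with probability tending to one as $m,d\to\infty$, for every $\eta>0$.

*Proof:* Write $V=V(t)=abt^2/2$. Let $k$ be the least integer with $kV>(m+2bt)(d+at)$. Since $V\le bt(d+at)$, condition (7) gives $W(t)>kV$. Fix an integer $q$ with

$$(1-1/q)\,kV>(m+2bt)(d+at).$$

Set $R=\lfloor bt/q\rfloor$ and $l_h=\lfloor hat/q\rfloor$ for $h\in[q-1]$.

We apply Proposition 1 at each level $l_h$ to a separate block of rows of $\mathbf A$, using an empty block if (6) is not positive. Since $\lceil d/l_h\rceil\le(d+at)/l_h$, the total number of rows accommodated is at least

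$$\sum_{h=1}^{q-1}R\Big(\frac{kl_h}{d+at}-2\Big)\ge\frac{(1-1/q-o(1))\,kV}{d+at}-2bt\ge m$$

for large $m$. Each worker stores at most $R\sum_hl_h\le V$ coefficients.

Worker $i$ sets $\theta_i=\min\{1,c_it/V\}$ and returns $\lfloor\theta_iR\rfloor$ combinations from each level. Sorted by decreasing length, these combinations form a Young diagram with at most $\theta_iV\le c_it$ cells. A row of level $h$ has index $j\le(q-h)R$, so $j/b+l_h/a\le t$. Lemma 1 therefore applies. For large $m$, the number of combinations received from each level is

$$\sum_i\lfloor\theta_iR\rfloor\ge RW(t)/V-n\ge kR,$$

which suffices for decoding. ∎

### C. Comparison with the MDS-Coded Scheme

We now let $n\to\infty$ after $m,d\to\infty$. We allow $\mu_1$ to depend on $n$, so that computation can remain a bottleneck. Let $t_n$ solve

$$n\,\mathbb E\big[\min\{V(t_n),\ \mu_1d\,t_n/Z_1\}\big]=md.$$

**Corollary 2.** Suppose that $n\mu_1\to\infty$, and take the limits in the order above. Then $T^*/t_n\to1$ in probability. For every $\eta>0$, a code from Theorem 4 finishes by time $(1+\eta)t_n$ with probability tending to one. If $\mu_1$ is fixed, then

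$$t_n\sim\frac1{1-\epsilon}\sqrt{\frac{2md}{n\mu_0\mu_2}}.\tag{8}$$

*Proof:* For any fixed $t/m>0$, we have $\mathbb E[W(t)]/(md)\to\infty$. Hence $t_n/m\to0$ and $V(t_n)=o(md)$. The variance of $W(t_n)$ is at most $V(t_n)\,md$, so $W(t_n)/(md)\to1$ in probability.

In the range where $V$ is quadratic, $W(t)/t$ is nondecreasing. It follows that $T^\circ/t_n\to1$ in probability, and that (7) holds at $t=(1+\eta/2)t_n$ with probability tending to one. Theorems 3 and 4 give the first two claims. For fixed $\mu_1$, dominated convergence gives $\mathbb E[W(t_n)]\sim nV(t_n)$, which is (8). ∎

An MDS-coded or rateless-coded worker needs all $d$ entries of $\mathbf x$ before its first reply. This alone takes $(1-o(1))d/a$, which is $\Theta(\sqrt n)$ times (8).

More generally, suppose that each worker finishes receiving before it starts replying. The epochs it uses then give a rectangle of area at most $abt^2/4+o(m^2)$. By (2), every such protocol is asymptotically slower than (8) by a factor of at least $\sqrt2$.

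## V. Analysis with a Limited Number of Transmissions

### A. Probability of Successful Computation

We now allow at most $\gamma_0$ transmissions on each downlink and $\gamma$ on each uplink, counting the erased ones. There is no deadline. Let $P_s$ be the probability that the erasures allow some protocol to succeed.

Define

$$\tau_0=0,\qquad\tau_{s+1}=\frac n{n-\tau_s}.$$

For $n=2,3$, the sequence reaches $n$, and we let $\Sigma_n$ be the set of its terms. Thus $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $n\ge4$, the sequence increases to $\tau_\infty=\frac12\big(n-\sqrt{n^2-4n}\big)$, and we let

$$\Sigma_n=\{\tau_s:s\ge0\}\ \cup\ [\tau_\infty,\,n-\tau_\infty]\ \cup\ \{n-\tau_s:s\ge0\}.$$

**Theorem 5.** Fix $n\ge2$ and the positive ratios $d/m$, $\gamma_0/d$ and $\gamma/m$. Define $\epsilon^*$ by

$$1-\epsilon^*=\min_{\tau\in\Sigma_n\setminus\{0\}}\ \max\Big\{\frac d{\tau\gamma_0},\ \frac{\tau m}{n\gamma}\Big\}.$$

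As $m,d\to\infty$, we have $P_s\to1$ if $\epsilon<\epsilon^*$, and $P_s\to0$ if $\epsilon>\epsilon^*$. In the first case, one linear code with retransmission suffices, independent of the erasures and speeds.

*Proof:* See Appendix E. ∎

### B. Optimal Bandwidth Curves

Let $\delta_0=(1-\epsilon)\gamma_0/d$ and $\delta=(1-\epsilon)\gamma/m$. By Theorem 5, the minimal points in the closure of the achievable region are

$$(\delta_0,\delta)=\Big(\frac1\tau,\ \frac\tau n\Big),\qquad\tau\in\Sigma_n\setminus\{0\}.$$

Sending the whole input to each worker corresponds to $\tau=1$.

For $n=3$, the minimal points are $(1,\frac13)$, $(\frac23,\frac12)$, $(\frac12,\frac23)$ and $(\frac13,1)$. For $n=4$, infinitely many steps accumulate at $(\frac12,\frac12)$. For $n\ge5$, two infinite staircases are joined by an arc of the hyperbola $n(1-\epsilon)^2\gamma_0\gamma=md$.

## VI. Concluding Remarks

We characterized matrix-vector multiplication over two-way packet erasure channels by the rank of a family of Young diagrams. For large matrices, this gave the minimum latency and the erasure threshold over all protocols built from $C^1$ operations and sign tests.

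Three questions are not settled here. For fixed $n$, we have not determined the best latency of a code that is independent of the speeds. Our converse concerns real-valued packets and does not cover bit-level schemes at finite precision. Finally, we have not optimized the master's encoding and decoding cost or the numerical conditioning of the codes.

## Appendix A: Proof of Theorem 1

Suppose that a protocol succeeds. On a nonempty open set, a continuous function either vanishes identically or has a constant nonzero sign on a smaller open set. We may therefore restrict the inputs to an open set $\Omega\times\Omega'$ on which all branches are fixed.

**Fixing the replies.** Fix $\mathbf x_0\in\Omega'$. Let $\mathbf y(\mathbf A)\in\mathbb R^N$ list the uplink packets on input $(\mathbf A,\mathbf x_0)$, with zeros for unused epochs. Near a point where its Jacobian has maximal rank, $\mathbf y$ has constant rank. Hence $\mathbf y$ is constant on a $C^1$ manifold $F\subset\Omega$ with

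$$\dim F\ge md-N.\tag{9}$$

**Linearization.** For $\mathbf A\in F$, take gradients with respect to $\mathbf x$ at $\mathbf x_0$. The master's functions are evaluated at arguments that do not depend on $\mathbf A\in F$. Thus the gradient of each downlink packet, and of each output, is a *fixed* linear combination of the coordinate vectors and the gradients of earlier uplink packets.

To each number $z$ held by a worker, we attach a vector $\mathbf w(z)$ of which $\nabla z$ is a scalar multiple. For a precomputed number, let $\mathbf w(z)=0$. For a downlink packet, let $\mathbf w(z)=\nabla z$. If $z$ is computed from $z'$ and $z''$, the chain rule gives $\nabla z=s'\mathbf w(z')+s''\mathbf w(z'')$ for some scalars $s',s''$. We set

$$\mathbf w(z)=\begin{cases}\mathbf w(z')+\theta\,\mathbf w(z'')\ \text{ with }\theta=s''/s',&s'\ne0,\\ \mathbf w(z'')+\theta\,\mathbf w(z')\ \text{ with }\theta=0,&s'=0.\end{cases}$$

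For each uplink packet $z$, write $\nabla z=\sigma\,\mathbf w(z)$.

There are finitely many ways to choose one of the two forms at every step. Each choice defines an acyclic linear network with $d$ inputs and $m$ outputs. Its edge weights are constant, except for one $\theta$ per step and one $\sigma$ per uplink packet. Its transfer matrix $\Phi(\boldsymbol\theta,\boldsymbol\sigma)$ is polynomial in these weights. The Jacobian of the protocol's output with respect to $\mathbf x$ is $\mathbf A$, so the images of these finitely many maps cover $F$.

**Counting dimensions.** Fix one network and any value of its weights. Let $\mathbf v_{il}$ be the transfer vector from the inputs to downlink packet $(i,l)$. Let $\mathbf u_{ij}$ be the transfer vector from uplink packet $(i,j)$ to the outputs.

For a step $g$ of worker $i$, summing over paths gives $\partial\Phi/\partial\theta_g=\mathbf p\mathbf q^{\mathsf T}$. Here $\mathbf q$ is the transfer from the inputs to the tail of the edge weighted by $\theta_g$, and $\mathbf p$ is the transfer from its head to the outputs. A path to the tail last enters worker $i$ through a downlink packet before $g$. A path from the head first leaves worker $i$ through an uplink packet after $g$. Consequently,

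$$\frac{\partial\Phi}{\partial\theta_g}\in\operatorname{span}\{\mathbf u_{ij}\mathbf v_{il}^{\mathsf T}:\ g\text{ lies in the window of }(i,j,l)\}.\tag{10}$$

Suppose that the derivatives for $s$ steps are linearly independent, and expand their exterior product using (10). Some term is nonzero. It selects one cell for each of these steps, with linearly independent matrices. These cells are distinct and form a schedulable set, so $s\le\rho$.

Including the weights $\sigma$, the Jacobian of $\Phi$ has rank at most $\rho+N$ everywhere. Its image is therefore a semialgebraic set of dimension at most $\rho+N$. Finitely many such sets cover $F$, and (9) gives $md-N\le\rho+N$.

For instantaneous computation, the gradient of a reply is a linear combination of the gradients of the received packets. A chain of steps produces this combination, so the same proof applies. ∎

## Appendix B: Proof of Theorem 2

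Put $\lambda^i_{m+1}=0$, $\kappa_{ij}=\lambda^i_j-\lambda^i_{j+1}\ge0$, $|\lambda|=\sum_{i,j}\lambda^i_j$ and $\omega=|\lambda|-\operatorname{rk}(\Lambda)\geq 0$. The sum $S=\sum_iH_i$ has trace $|\lambda|$. Thus (3) is equivalent to

$$\min_{H_1,\dots,H_n}\operatorname{tr}(S-dI)_+=\omega.\tag{11}$$

### A. Reduction to Subspaces

We use the following theorem of Schofield [18, Theorem 5.4]. For dimension vectors $\alpha,\beta$ of an acyclic quiver over $\mathbb C$, let $\hom(\alpha,\beta)$ be the dimension of the space of homomorphisms between a general pair of representations. Put

$$\langle\alpha,\beta\rangle=\sum_v\alpha(v)\beta(v)-\sum_{v\to w}\alpha(v)\beta(w).$$

Write $\alpha'\hookrightarrow\alpha$ if a general representation of dimension $\alpha$ has a subrepresentation of dimension $\alpha'$. Then every representation of dimension $\alpha$ has one, since the condition is closed. The theorem states that

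$$\hom(\alpha,\beta)-\langle\alpha,\beta\rangle=\max_{\alpha'\hookrightarrow\alpha}\big(-\langle\alpha',\beta\rangle\big).\tag{12}$$

Take the quiver with $n$ arms $(i,1)\to\dots\to(i,m)\to0$, and set

$$\alpha(i,j)=j,\qquad\alpha(0)=m,\qquad\beta(i,j)=d-\lambda^i_j,\qquad\beta(0)=d.$$

General representations have injective maps. They are therefore given by the subspaces $U_{ij}=\operatorname{span}(\mathbf u_{i1},\dots,\mathbf u_{ij})$ of $\mathbb C^m$ and the subspaces $\{\mathbf z:\mathbf v_{il}^{\mathsf T}\mathbf z=0\text{ for }l\le\lambda^i_j\}$ of $\mathbb C^d$. A homomorphism is a matrix $X$ with $\mathbf v_{il}^{\mathsf T}X\mathbf u_{ij}=0$ for all $i$ and $(j,l)\in\bar\Lambda_i$. Hence $\hom(\alpha,\beta)=md-\operatorname{rk}(\Lambda)$. Also,

$$\langle\alpha',\beta\rangle=d\,\alpha'(0)-\sum_{i,j}\kappa_{ij}\,\alpha'(i,j),\qquad\langle\alpha,\beta\rangle=md-|\lambda|.$$

The left side of (12) is thus $\omega$. For complete flags $U=(U_{ij})$ and a subspace $K\subset\mathbb C^m$, define

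$$\Delta_U(K)=\sum_{i,j}\kappa_{ij}\dim(K\cap U_{ij})-d\dim K.$$

The spaces $K\cap U_{ij}$ form the largest subrepresentation with center $K$. Equation (12) therefore gives two facts.

- (F1) For every $U$, some $K$ has $\Delta_U(K)\ge\omega$.
- (F2) For general $U$, every $K$ has $\Delta_U(K)\le\omega$.

### B. Lower Bound

Matrices with the prescribed eigenvalues are exactly those of the form $H_i=\sum_j\kappa_{ij}P_{U_{ij}}$ for some flags $U$. Take $K$ from (F1). Since $\operatorname{tr}(P_KP_{U_{ij}})\ge\dim(K\cap U_{ij})$, we obtain

$$\operatorname{tr}(S-dI)_+\ge\operatorname{tr}\big(P_K(S-dI)\big)\ge\Delta_U(K)\ge\omega.$$

### C. Upper Bound

Fix $U$ as in (F2), and let the columns of $B_{ij}$ be an orthonormal basis of $U_{ij}$. For invertible $G$, define

$$f(G)=\sum_{i,j}\kappa_{ij}\log\det(B_{ij}^*G^*GB_{ij})-d\log\det(G^*G).$$

We first use a compactness argument of the kind found in [24] to show that, for some constant $C$,

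$$f(G)\ge-\omega T-C\quad\text{whenever }e^{-T}I\preceq G^*G\preceq I.\tag{13}$$

Let $Q$ be unitary, and let $K_s$ be the span of its first $s$ columns. Let $J_{ij}$ be the set of indices $s$ at which $\dim(K_s\cap U_{ij})$ increases. By echelon form, the minor of $Q^*B_{ij}$ on the rows $J_{ij}$ is nonzero. By (F2),

$$\sum_{i,j}\kappa_{ij}\,|J_{ij}\cap[s]|-ds\le\omega\quad\text{for all }s.\tag{14}$$

The same index sets give nonzero minors near $Q$. By compactness of the unitary group, every $Q$ therefore admits index sets satisfying (14) whose minors are bounded away from zero, uniformly in $Q$.

Write $G^*G=Q\operatorname{diag}(e^{-t_1},\dots,e^{-t_m})Q^*$ with $T\ge t_1\ge\dots\ge t_m\ge t_{m+1}=0$. Keeping one term in each Cauchy–Binet expansion gives

$$f(G)\ge-C-\sum_{s=1}^m(t_s-t_{s+1})\Big(\sum_{i,j}\kappa_{ij}|J_{ij}\cap[s]|-ds\Big)\ge-C-\omega T,$$

which is (13).

Now suppose that the minimum in (11) is at least $\omega+2\eta$ for some $\eta>0$. Choose $h>0$ with $h|\lambda|\le2\eta$. Given $G$, let $S=\sum_{i,j}\kappa_{ij}P_{GU_{ij}}$, and let $P$ project onto the eigenvectors of $S$ with eigenvalue above $d$. Put $G'=(I-P+e^{-h/2}P)G$. Using $\log\det(I-X)\le-\operatorname{tr}X$ for $0\preceq X\prec I$, we get

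$$\begin{aligned}f(G')-f(G)&\le-(1-e^{-h})\operatorname{tr}(PS)+hd\operatorname{tr}P\\&\le-h\operatorname{tr}(S-dI)_++\tfrac12h^2|\lambda|\\&\le-h(\omega+\eta).\end{aligned}$$

After $r$ iterations from $G=I$, we have $e^{-rh}I\preceq G^*G\preceq I$ and $f(G)\le-rh(\omega+\eta)$. This contradicts (13) for large $r$, which proves (11). ∎

## Appendix C: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

Define windows with respect to the horizon $t'=t+\eta m$. With probability tending to one, the following holds for all $l\le at$ and $j\le bt$. The $l$-th downlink epoch is within $\eta m/4$ of $l/a$, and the $j$-th last uplink epoch is within $\eta m/4$ of $t'-j/b$.

Fix $(j,l)\in E$, and put $p=(l-1)/a$ and $q=(j-1)/b$. For large $m$, the window of $(j,l)$ then contains at least $c_i(t-p-q)$ steps.

The diagram $E$ has at most $at$ columns, of nonincreasing heights. Deleting the first $l-1$ columns therefore removes at least a fraction $p/t$ of its cells. What remains has at most $b(t-p)$ rows, of nonincreasing lengths. Deleting the first $j-1$ rows removes at least a fraction $q/(t-p)$ of the remainder. Thus

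$$|\{(j',l')\in E:\ j'\ge j,\ l'\ge l\}|\le|E|\,\frac{t-p-q}t\le c_i(t-p-q).\tag{15}$$

Consider a set of cells whose windows have connected union. Let $j$ and $l$ be its least row and column indices. Then $(j,l)\in E$, and the union is the window of $(j,l)$. By (15), the union contains at least as many steps as the set has cells. An arbitrary set splits into such components, so Hall's theorem shows that $E$ is schedulable.

At each step, let the worker process an available cell with the largest $j$. This is the earliest-deadline-first rule, which meets all deadlines of unit jobs whenever some schedule does. The rule needs no knowledge of future epochs. The worker transmits the finished sums in order of decreasing $j$. By downward induction, sum $j$ is delivered no later than the $j$-th last uplink epoch before $t'$. ∎

### B. Proof of Lemma 2

Transposition exchanges $(m,b)$ with $(d,a)$, so we may assume that $\beta=bd/(am)\le1$. Put

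$$s_i=bt_i/m,\qquad f_i(\xi)=\min\{1,(s_i-\beta\xi)_+\}\quad(0\le\xi\le1).$$

Then $\int_0^1f_i=V(t_i)/(md)$, and these integrals sum to one. We first construct dependent variables $\xi_1,\dots,\xi_n$, each uniform on $[0,1]$, such that

$$\sum_if_i(\xi_i)=1\quad\text{almost surely}.\tag{16}$$

It suffices to couple the laws of $X_i=f_i(\xi_i)$. Indices with $s_i=0$ may be ignored.

We use a theorem of Wang and Wang [21]. Distributions with nonincreasing densities on bounded supports $[p_i,q_i]$ have a coupling with constant sum if

$$\sum_ip_i+\max_i(q_i-p_i)\ \le\ \sum_i\mathbb E[X_i]\ \le\ \sum_iq_i-\max_i(q_i-p_i).\tag{17}$$

Each mean is at most the midpoint of its support, so the first inequality implies the second. An atom at $p_i$ may also be allowed. Indeed, spreading it uniformly over a short interval to the right keeps the density nonincreasing and increases the mean, and we can take a weak limit of the resulting couplings.

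*Case 1: all $s_i\le1$.* Here $X_i$ is uniform on $[p_i,q_i]=[(s_i-\beta)_+,s_i]$, apart from a possible atom at $p_i=0$. All lengths are at most $\beta$, so it suffices to check that $\sum_ip_i+\beta\le1$.

- If no $p_i$ is positive, this is the assumption $\beta\le1$.
- If exactly one $p_i$ is positive, the left side is $s_i\le1$.
- If at least two are positive, each of those variables has mean $p_i+\beta/2$. Hence $\sum_ip_i+\beta\le\sum_i\mathbb E[X_i]=1$.

*Case 2: some $s_i>1$, say $s_1>1$.* Put $h=1+\beta-s_1\in[0,\beta)$. Then $\mathbb E[X_1]=1-h^2/(2\beta)$. The mean of $X_i$ increases strictly with $s_i$ and equals $s_i^2/(2\beta)$ when $s_i\le\beta$. It follows that $s_i\le h$ for $i>1$, and that $\sum_{i>1}s_i^2=h^2$. If $h=0$, we are done.

Otherwise, set $X_i=0$ for all $i>1$ on the event $X_1=1$. The complementary event has probability $h/\beta$. Conditionally on it, $X_1$ is uniform on $[1-h,1]$, and each other $X_i$ must have density $1/h$ on $(0,s_i]$ and its remaining mass at zero. These conditional means sum to one, and the left side of (17) is $(1-h)+h=1$. The required coupling therefore exists, which proves (16).

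Now take $d$ independent copies $(\xi_1^r,\dots,\xi_n^r)$, $r\in[d]$. Let $\pi_i(r)$ be the position of $\xi_i^r$ when $\xi_i^1,\dots,\xi_i^d$ are sorted increasingly. By the Glivenko–Cantelli theorem, for large $d$ some outcome satisfies (16) in every copy and has $|\pi_i(r)/d-\xi_i^r|\le\eta/n$ for all $i,r$. Each $f_i$ is 1-Lipschitz, so

$$\sum_if_i(\pi_i(r)/d)\ge1-\eta\quad\text{for all }r\in[d].\tag{18}$$

Give column $l\in[d]$ of $E_i$ the height $\lceil m(f_i(l/d)+\eta)\rceil$ if $f_i(l/d)>0$, and height zero otherwise. This is a Young diagram with at most $V(t_i)+\eta md+d$ cells. Its cells satisfy $j/b+l/a\le t_i+(\eta m+1)/b$.

Let $\mathbf v_{i,\pi_i(r)}$ be the $r$-th coordinate vector, and choose the $\mathbf u_{ij}$ so that any $m$ of them are independent. By (18), for each $r$ the columns $\pi_1(r),\dots,\pi_n(r)$ of $E_1,\dots,E_n$ together contain at least $m$ cells. Their matrices span all matrices supported on column $r$. Hence the joint rank is $md$. ∎

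## Appendix D: Proof of Proposition 1

Choose distinct $\phi_1,\dots,\phi_d\in[2,3]$ and distinct $z_1,\dots,z_n\in(-1,1)$. We need numbers $g_{hr}$, $h,r\in[d]$, such that for every $l\in[d]$, with $p=\lceil d/l\rceil$, the vectors

$$(g_{hr}\phi_r^s)_{r\in[d]},\qquad h\in[l],\quad0\le s<p,\tag{19}$$

span $\mathbb R^d$. For one value of $l$, the choice $g_{hr}=\phi_r^{(h-1)p}$ gives a Vandermonde matrix of rank $d$. Hence a generic choice works for all $l$ simultaneously. The $h$-th packet sent to worker $i$ is $f_h(z_i)$, where

$$f_h(z)=\sum_{r=1}^d\frac{g_{hr}x_r}{z-\phi_r}.$$

**One row.** Fix $l$, and let $\boldsymbol\alpha\in\mathbb R^d$. By (19), there are polynomials $P_h,Q_h$ of degree less than $p$, depending linearly on $\boldsymbol\alpha$, with

$$\sum_{h\le l}g_{hr}P_h(\phi_r)=\alpha_r,\qquad\sum_{h\le l}g_{hr}Q_h(\phi_r)=\alpha_r\phi_r^p\qquad(r\in[d]).$$

Define

$$y_{\boldsymbol\alpha}(z)=\sum_{h\le l}\big(z^pP_h(z)-Q_h(z)\big)f_h(z)=\sum_{r=1}^dx_r\,\frac{F_r(z)}{z-\phi_r},$$

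where $F_r=\sum_{h\le l}g_{hr}(z^pP_h-Q_h)$. Since $F_r(\phi_r)=0$, the function $y_{\boldsymbol\alpha}$ is a polynomial of degree at most $2p-2$.

Write $F_r(z)=\sum_sF_{r,s}z^s$. The coefficient of $z^{p-1}$ in $F_r(z)/(z-\phi_r)$ is

$$\sum_{s\ge p}F_{r,s}\,\phi_r^{s-p}=\sum_{h\le l}g_{hr}P_h(\phi_r)=\alpha_r.$$

Thus the coefficient of $z^{p-1}$ in $y_{\boldsymbol\alpha}$ is $\boldsymbol\alpha^{\mathsf T}\mathbf x$.

**Many rows.** Let $K=\lfloor(k+1)/p\rfloor-1$, which we may assume is positive. Pad $\mathbf B$ with zero rows, and label its rows $\boldsymbol\alpha_{e,s}$ for $0\le e<R$ and $0\le s<K$. Put

$$Y_e(z)=\sum_{s=0}^{K-1}z^{sp}\,y_{\boldsymbol\alpha_{e,s}}(z).$$

Its degree is at most $(K+1)p-2\le k-1$. Only the $s$-th summand contributes to the coefficient of $z^{sp+p-1}$, so that coefficient is $\boldsymbol\alpha_{e,s}^{\mathsf T}\mathbf x$.

Let $C_R$ be the Chebyshev polynomial of degree $R$, and define

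$$Y(w)=\sum_{e=0}^{R-1}w^e\,Y_e(C_R(w)).$$

This polynomial has degree less than $kR$. The combinations of worker $i$ are the values of $Y$ at the $R$ distinct real solutions of $C_R(w)=z_i$. Each is a linear combination of $f_1(z_i),\dots,f_l(z_i)$, with coefficients linear in $\mathbf B$.

All $nR$ evaluation points are distinct, so any $kR$ values determine $Y$. The polynomials $w^eC_R(w)^s$, for $0\le e<R$ and $s\geq 0$, have distinct degrees. Therefore $Y$ determines every $Y_e$, and hence $\mathbf B\mathbf x$. ∎

## Appendix E: Proof of Theorem 5

We use a theorem of Kruglyak, Rabanovich and Samoilenko [22]. A scalar matrix $\tau I$, in some finite dimension, is a sum of $n$ orthogonal projections if and only if $\tau$ is a rational element of $\Sigma_n$. The next proposition adapts their reflection method to inequalities.

**Proposition 2.** Let all $n$ diagrams be rectangles with $R\in[m]$ rows and $D\in[d]$ columns. If no $\tau\in\Sigma_n$ satisfies $d/D\le\tau\le nR/m$, then $\operatorname{rk}(\Lambda)<md$.

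*Proof:* If $d/D>nR/m$, there are fewer than $md$ cells. Otherwise the two numbers lie in the same *gap*, that is, the same component of $[0,n]\setminus\Sigma_n$.

Call a pair of rationals $(p,q)\in(0,n)^2$ *one-sided* if, in some dimension $m'$, there are $n$ orthogonal projections of rank $R'=qm'/n$ whose sum is either $\succeq pI$ or $\preceq pI$. By Theorem 2, rank $md$ would make $(d/D,nR/m)$ one-sided. We show that no one-sided pair lies within a single gap.

Replacing each projection $P$ by $I-P$ turns a one-sided pair $(p,q)$ into the one-sided pair $(n-p,n-q)$.

Next let $p,q>1$, and choose positive integers with $d'/D'=p$. Consider $n$ rectangles of size $R'\times D'$ for a matrix of size $m'\times d'$. By (3), their rank is $m'd'$ exactly when some sum of such projections is $\succeq pI$. Their rank is $nR'D'$ exactly when some sum is $\preceq pI$. Both rank conditions are invariant under transposition. Hence, if $(p,q)$ is one-sided, so is

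$$(m'/R',\ nD'/d')=(n/q,\ n/p).$$

Every gap is an interval $(\tau_s,\tau_{s+1})$ or its image under $\tau\mapsto n-\tau$. For $s\ge1$, the map $\tau\mapsto n-n/\tau$ takes $(\tau_s,\tau_{s+1})$ onto $(\tau_{s-1},\tau_s)$. A one-sided pair within a gap therefore yields a one-sided pair with $p,q\in(0,1)$.

For that pair, the ranks of the projections add up to $qm'$, which lies strictly between $0$ and $m'$. Their sum then has the eigenvalue $0$ and an eigenvalue at least $1$. This contradicts one-sidedness. ∎

### A. Achievability

Let $\epsilon<\epsilon^*$. Then some nonzero $\tau\in\Sigma_n$ satisfies $\delta_0>1/\tau$ and $\delta>\tau/n$. The rational points are dense in $\Sigma_n$, so we may take $\tau$ rational.

By [22], $\tau I$ is a sum of $n$ projections. Taking the direct sum of their $n$ cyclic rearrangements makes the ranks equal. Let $m_0$ be the resulting dimension, so that each rank is $R_0=\tau m_0/n$. Choose positive integers with $d_0/D_0=\tau$. By Theorem 2, $n$ rectangles of size $R_0\times D_0$ have rank $m_0d_0$.

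Apply Corollary 1 with $L_1=\lceil m/m_0\rceil$ and $L_2=\lceil d/d_0\rceil$, and pad $\mathbf A$ and $\mathbf x$ with zeros. The code (1) needs $L_2D_0\sim d/\tau$ deliveries on each downlink and $L_1R_0\sim\tau m/n$ on each uplink. By the law of large numbers, the budgets supply $(\delta_0+o(1))d$ and $(\delta+o(1))m$ deliveries with probability tending to one. Hence $P_s\to1$.

### B. Converse

Let $\epsilon>\epsilon^*$. There are rationals $\delta_0'>\delta_0$ and $\delta'>\delta$ such that no $\tau\in\Sigma_n$ satisfies $1/\delta_0'\le\tau\le n\delta'$. Choose positive integers with

$$D_0/d_0=\min(\delta_0',1),\qquad R_0/m_0=\min(\delta',1).$$

By Proposition 2, $n$ rectangles of size $R_0\times D_0$ have rank at most $m_0d_0-1$ for matrices of size $m_0\times d_0$.

Let $L_1=\lfloor m/m_0\rfloor$ and $L_2=\lfloor d/d_0\rfloor$, and put $m'=L_1m_0$ and $d'=L_2d_0$. With probability tending to one, each downlink can deliver at most $\delta_0'd'$ packets and each uplink at most $\delta'm'$. Whatever the order of the transmissions, each $\Lambda_i\cap([m']\times[d'])$ then lies in a rectangle of size $L_1R_0\times L_2D_0$. By Corollary 1, the rank for matrices of size $m'\times d'$ is at most $m'd'-L_1L_2$.

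Restriction to an $m'\times d'$ submatrix has a kernel of dimension $md-m'd'$. Hence

$$\rho\le\operatorname{rk}(\Lambda)\le md-L_1L_2.$$

Since $L_1L_2=\Theta(m^2)$ and $N\le n\gamma=O(m)$, Theorem 1 excludes every protocol for large $m$. Thus $P_s\to0$. ∎
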